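# Subdifferential Determination of Non-Lipschitz Functions and an Exact Criterion on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which continuous functions are determined up to a constant, among all continuous functions, by their Fréchet subdifferential. On an open interval they are exactly those whose descending slope is finite outside a countable set. Every other continuous function on an interval can be altered by a Cantor staircase without changing its subdifferential at any point. We also give an exact criterion on the line in the class of real-valued lower semicontinuous functions. In $\mathbb R^n$ we characterize the $F_\sigma$ sets on which infinite slope is always harmless, and show that no dense $G_\delta$ set has this property. The positive results come from a localization theorem for the Dini–Hadamard subdifferential in separable Banach spaces. Finally, we construct two everywhere differentiable Lipschitz functions on an interval which have the same $s$-Hölder subdifferentials for all $s\in(0,1]$ but do not differ by a constant.

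**Keywords:** Integration of subdifferentials, Fréchet subdifferential, slope, Cantor function, removable sets, Hölder and proximal subderivatives.

## 1 Introduction

Sensitivity analysis usually delivers information about the subgradients of a function rather than about its values. It is therefore important to know when subgradients identify a function up to a constant.

In the appendix to their study of $L^1$ perturbations, Borwein and Zhu record two facts on this point. Two Lipschitz functions on $\mathbb R^n$ with the same Fréchet subdifferential differ by a constant [6, Theorem 6.4]. On the other hand, the Cantor function and its double have the same Fréchet subdifferential everywhere [6, Example 6.2]. This raises the following question.

*Where is the dividing line, and is the Cantor staircase the only obstruction?*

Many sufficient conditions for determination are known, beginning with convexity [14] and continuing with [13, 4, 16]. The broadest that we know are due to Lassonde [11, 12]. They apply to a wide family of subdifferentials, including that of Clarke, and they require a form of semismoothness. When arbitrary continuous competitors are allowed, they also force the function to have a finite right derivative outside a countable subset of each segment. We know of no earlier condition which is both necessary and sufficient.

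We show that on the line the answer depends only on the set of points of infinite descending slope,

$$S(f):=\Big\{x:\ \liminf_{y\to x}\frac{f(y)-f(x)}{\|y-x\|}=-\infty\Big\}.$$

Our main result is Theorem 4.1: *a continuous function $f$ on an open interval is determined among continuous functions by its Fréchet subdifferential if and only if $S(f)$ is countable.* If $S(f)$ is uncountable, a competitor is obtained by adding or subtracting a Cantor staircase. Theorem 4.2 gives the corresponding criterion for real-valued lower semicontinuous functions.

In $\mathbb R^n$, $n\ge2$, countability is sufficient but not necessary, and we do not describe all determined functions. We do characterize, in topological terms, the $F_\sigma$ sets $F$ for which $S(f)\subset F$ guarantees that a continuous $f$ is determined (Theorem 4.3). Some of them have full measure. By contrast, no dense $G_\delta$ set gives such a guarantee, even if it has Hausdorff dimension zero (Theorem 4.4).

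For the Hölder subdifferentials of [6] the situation is different. Distinct Lipschitz functions can share their proximal subdifferential (Benoist [1]; see also Borwein, Girgensohn and Wang [3]). Distinct differentiable Lipschitz functions can share their Clarke and approximate subdifferentials (Borwein and Wang [5]). Theorem 6.1 exhibits both phenomena in a single pair of differentiable functions on an interval.

Several of our tools are classical. Countable exceptional sets appear in Scheeffer's theorem on Dini derivatives, and Baire arguments on the set where a function fails to be locally constant belong to the theory of the Denjoy integral (see [15]). The idea of hiding a staircase in a set where a derivative is infinite goes back to Hahn [9]. Lipschitz minorants are used to obtain subgradients in [18], and finite slope is a hypothesis in the different determination problem of Daniilidis and Salas [8]. The difficulty here is that the subdifferential may be empty on an uncountable set, where it says nothing about the competitor.

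Section 2 collects definitions and two known theorems. Section 3 states the localization theorem, and Section 4 applies it in finite dimensions. The longer proofs occupy Section 5. Hölder subdifferentials are treated in the appendix.

## 2 Preliminaries

Throughout, $X\neq\{0\}$ is a separable real Banach space with closed unit ball $B$, and $U\subset X$ is nonempty, open and connected. The distance from $x$ to $A$ is $\rho(A,x)$, and $|A|$ is the Lebesgue measure of $A\subset\mathbb R$. We write $C$ for the ternary Cantor set. Countable sets may be finite or empty.

**Definition 2.1** Let $f:U\to(-\infty,\infty]$ be finite at $x$. Put

$$d^-f(x;v):=\liminf_{e\to v,\ t\downarrow0}\frac{f(x+te)-f(x)}{t}.$$

The *Dini–Hadamard subdifferential* of $f$ at $x$ is

$$\partial f(x):=\{\xi\in X^*:\ \langle\xi,v\rangle\le d^-f(x;v)\ \text{ for all }v\in X\}.$$

We set $\partial f(x)=\emptyset$ if $f(x)=\infty$.

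In finite dimensions $\partial f$ is the Fréchet subdifferential. On the line,

$$\partial f(x)=\mathbb R\cap[-d^-f(x;-1),\ d^-f(x;1)].$$

We use three elementary facts without further comment.

- If $x\in S(f)$ then $\partial f(x)=\emptyset$.
- If $u\le f$ near $x$ and $u(x)=f(x)$, then $\partial u(x)\subset\partial f(x)$.
- If $g-f$ is constant near $x$, then $\partial g(x)=\partial f(x)$.

**Definition 2.2** A continuous $f:U\to\mathbb R$ is *determined* if $g-f$ is constant for every continuous $g:U\to\mathbb R$ with $\partial g(x)=\partial f(x)$ for all $x\in U$. It is *strongly determined* if the same conclusion follows from $\partial g(x)\subset\partial f(x)$ for all $x\in U$.

**Definition 2.3** For a function $h$ on an open set, $K(h)$ is the set of points having no neighbourhood on which $h$ is constant.

The set $K(h)$ is relatively closed, hence completely metrizable. The function $h$ is constant on each connected set that misses $K(h)$.

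**Theorem 2.1** [6, Theorem 6.3] *Let $u$ be a proper lower semicontinuous function on an open ball $W\subset X$. If the sets $\partial u(x)$, $x\in W$, are uniformly bounded, then $u$ is finite and Lipschitz on $W$.*

This is the Gateaux case of the cited theorem. Indeed, $X$ has a Gateaux smooth renorming, and the subderivatives used in [6] are derivatives of Lipschitz minorants, so they belong to $\partial u(x)$. For the finite dimensional case see also [7].

**Theorem 2.2** [2, Chapter 6] *A Lipschitz function on an open ball of $X$ is Gateaux differentiable outside a Haar null set. If its derivative vanishes outside a Haar null set, then it is constant.*

In finite dimensions Haar null means Lebesgue null. In general, the union of two Haar null sets is Haar null.

## 3 Abstract Determination Results

**Theorem 3.1** (Localization) *Let $f,g:U\to\mathbb R$ be continuous, and suppose that $\partial g(x)\subset\partial f(x)$ for all $x\in U$. Put $K:=K(g-f)$. Then $S(f)\cap K$ is a dense $G_\delta$ subset of $K$.*

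**Proof.** See Section 5. ∎

**Corollary 3.1** *If $f:U\to\mathbb R$ is continuous and $S(f)$ is countable, then $f$ is strongly determined.*

**Proof.** Suppose that $g$ is continuous, $\partial g\subset\partial f$, and $h=g-f$ is not constant. Then $K(h)\ne\emptyset$. A punctured ball has at most two components, so the continuity of $h$ rules out isolated points of $K(h)$. By Baire's theorem every dense $G_\delta$ subset of $K(h)$ is uncountable. This contradicts Theorem 3.1. ∎

**Remark 3.1** The hypothesis is one-sided and concerns $f$ alone. Nothing beyond continuity is asked of $g$. In infinite dimensions $\partial$ need not be the Fréchet subdifferential, and we make no claim about the infinite dimensional problem raised after [6, Theorem 6.4].

## 4 Applications in Finite Dimensions

### 4.1 Functions on an interval

Let $I$ be an open interval. A *staircase* in $I$ is the distribution function of a nonatomic probability measure whose support is a compact Lebesgue null subset of $I$.

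**Theorem 4.1** *For a continuous $f:I\to\mathbb R$ the following are equivalent.*

*i) $S(f)$ is countable.*

*ii) $f$ is strongly determined.*

*iii) $f$ is determined.*

*iv) There is no staircase $c$ in $I$ for which $\partial(f+c)=\partial f$ on $I$ or $\partial(f-c)=\partial f$ on $I$.*

**Proof.** Corollary 3.1 shows that i) implies ii). Clearly ii) implies iii), and iii) implies iv).

Suppose that i) fails. We have $S(f)=S_-\cup S_+$, where

$$S_\pm:=\{x\in I:\ d^-f(x;\pm1)=-\infty\}.$$

Both sets are $G_\delta$. For example, $S_-$ is the intersection over $m$ of the open sets

$$\{x\in I:\ f(y)<f(x)-m(x-y)\ \text{ for some }y\in I\cap(x-1/m,x)\}.$$

Assume that $S_-$ is uncountable. Then it contains a homeomorphic copy of $C$, and hence uncountably many disjoint copies. One of these, say $K$, is Lebesgue null. Let $c$ be the distribution function of a nonatomic probability measure on $K$, and put $g=f+c$.

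Outside $K$ the function $c$ is locally constant, so $\partial g=\partial f$ there. If $x\in K$ and $y<x$, then $g(y)-g(x)\le f(y)-f(x)$. Thus $x\in S(g)$, and $\partial g(x)=\partial f(x)=\emptyset$. So iv) fails. If $S_+$ is uncountable, use $f-c$ instead. ∎

**Example 4.1** Let $f(x)=\rho(C,x)^\alpha$ with $\log2/\log3<\alpha<1$. Both $f$ and $-f$ are locally absolutely continuous. We have $S(f)=\emptyset$, because $f$ is minimal on $C$ and locally Lipschitz elsewhere. We have $S(-f)=C$, because every point of $C$ lies within $3^{-k}$ of the midpoint of a gap of length $3^{-k-1}$.

Hence $f$ is determined and $-f$ is not. Note that $f$ has no right derivative at uncountably many points. It therefore lies outside the classes of [12] that allow arbitrary continuous competitors.

If jumps are allowed, a single point can be an obstruction.

**Theorem 4.2** *For a lower semicontinuous $f:I\to\mathbb R$ the following are equivalent.*

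*i) $d^-f(x;1)$ and $d^-f(x;-1)$ are finite for every $x\in I$.*

*ii) Every proper lower semicontinuous $g:I\to(-\infty,\infty]$ with $\partial g\subset\partial f$ on $I$ differs from $f$ by a real constant.*

*iii) Every lower semicontinuous $g:I\to\mathbb R$ with $\partial g=\partial f$ on $I$ differs from $f$ by a constant.*

**Proof.** See Section 5. ∎

### 4.2 Removable sets in $\mathbb R^n$

**Definition 4.1** A set $F\subset\mathbb R^n$ is *removable* if, for every open connected $U\subset\mathbb R^n$, every continuous $f:U\to\mathbb R$ with $S(f)\subset F$ is determined. A *wall* is a set of the form $K(h)$, where $h$ is a nonconstant continuous function on an open ball.

For instance, $(C\times\mathbb R^{n-1})\cap W$ is a wall whenever it is nonempty and $W$ is an open ball.

**Theorem 4.3** *An $F_\sigma$ set $F\subset\mathbb R^n$ is removable if and only if it contains no wall. In that case every continuous $f:U\to\mathbb R$ with $S(f)\subset F$ is strongly determined.*

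**Proof.** See Section 5. ∎

**Corollary 4.1** *Let $F=\bigcup_jF_j\subset\mathbb R^n$, where each $F_j$ is closed and has either topological dimension at most $n-2$ or $\sigma$-finite $(n-1)$-dimensional Hausdorff measure. Then $F$ is removable. In particular, for $n\ge2$ there are removable sets with Lebesgue null complement.*

**Proof.** See Section 5. ∎

Call $f$ *pointwise Lipschitz at $x$* if $|f(y)-f(x)|=O(|y-x|)$ as $y\to x$.

**Theorem 4.4** *Let $G$ be any dense $G_\delta$ subset of $\mathbb R^n$. There are continuous $f,g:\mathbb R^n\to\mathbb R$ such that*

*i) $f$ is pointwise Lipschitz at every point outside $G$;*

*ii) $\partial g(x)=\partial f(x)$ for all $x$;*

*iii) $g-f$ is not constant.*

*In particular, $G$ is not removable.*

**Proof.** See Section 5. ∎

**Remark 4.1**

a) There are dense $G_\delta$ sets of Hausdorff dimension zero. So countability in Corollary 3.1 cannot be replaced by any bound on the Hausdorff dimension of $S(f)$, and closedness cannot be dropped from Corollary 4.1.

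b) For $n\ge2$ countability is not necessary. If $F$ is a nonempty totally disconnected compact set, then $f=-\sqrt{\rho(F,\cdot)}$ has $S(f)\subset F$ and is determined by Corollary 4.1. For $F=C^n$ we have $S(f)=F$.

## 5 Proofs of Technical Assertions

### 5.1 Proof of the result in Section 3

**Proof of Theorem 3.1.** Put $h=g-f$. For $m\in\mathbb N$ define

$$A_m:=\{x\in U:\ f(y)\ge f(x)-m\|y-x\|\ \text{ for all }y\in U\text{ with }\|y-x\|<1/m\}.$$

Since $f$ is lower semicontinuous, $A_m$ is closed in $U$. Also $U\setminus S(f)=\bigcup_mA_m$. By Baire's theorem it suffices to show that each $K\cap A_m$ is nowhere dense in $K$. Suppose not. Then there are $m$ and an open ball $W\subset U$ of diameter less than $1/m$ such that

$$\emptyset\ne K\cap W\subset A_m .$$

*Step 1: a Lipschitz minorant.* For $y\in W$ put

$$\varphi(y):=\sup_{x\in K\cap W}\big(f(x)-m\|y-x\|\big).$$

Then $\varphi$ is Lipschitz of rank $m$, $\varphi\le f$ on $W$, and $\varphi=f$ on $K\cap W$. Let $u:=\varphi+h$. We have $u\le g$ on $W$, with equality on $K\cap W$. Therefore

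$$\partial u(x)\subset\partial g(x)\subset\partial f(x)\qquad(x\in K\cap W).\tag{1}$$

*Step 2: an estimate for the subgradients of $u$.* We claim that for all $x\in W$, $\xi\in\partial u(x)$ and $v\in X$,

$$\langle\xi,v\rangle\le\limsup_{t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}{t}.\tag{2}$$

If $x\notin K$, then $\xi\in\partial\varphi(x)$ and (2) is clear. Let $x\in K$. There are two cases.

(a) There is a sequence $t_j\downarrow0$ with $x+t_jv\in K$. By (1), $\xi\in\partial f(x)$. Since $f=\varphi$ at $x$ and at $x+t_jv$ for large $j$,

$$\langle\xi,v\rangle\le\liminf_{j}\frac{f(x+t_jv)-f(x)}{t_j}=\liminf_{j}\frac{\varphi(x+t_jv)-\varphi(x)}{t_j}.$$

This gives (2).

(b) There is $\delta>0$ with $x+tv\in W\setminus K$ for $0<t<\delta$. Then $h$ is constant on this segment, and by continuity its value there is $h(x)$. Hence $u(x+tv)-u(x)=\varphi(x+tv)-\varphi(x)$ for $0<t<\delta$. Now (2) follows from $\xi\in\partial u(x)$.

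*Step 3: conclusion.* By (2), every subgradient of $u$ has norm at most $m$. Theorem 2.1 shows that $u$ is Lipschitz on $W$.

By Theorem 2.2, both $u$ and $\varphi$ are Gateaux differentiable outside a Haar null set. At a point $x$ where both are differentiable, $\nabla u(x)\in\partial u(x)$ because $u$ is Lipschitz. So (2) gives $\langle\nabla u(x),v\rangle\le\langle\nabla\varphi(x),v\rangle$ for all $v$, that is, $\nabla h(x)=0$. By Theorem 2.2 again, the Lipschitz function $h=u-\varphi$ is constant on $W$. This contradicts $K\cap W\neq\emptyset$. ∎

### 5.2 Proofs of the results in Section 4

**Proof of Theorem 4.2.** Clearly ii) implies iii).

*iii) implies i).* Suppose that $d^-f(x;1)=+\infty$ or $d^-f(x;-1)=-\infty$. Let $g$ be the sum of $f$ and the characteristic function of $(x,\infty)$. Then $g$ is lower semicontinuous, and $\partial g=\partial f$ except possibly at $x$. At $x$ we have $d^-g(x;1)=+\infty$ and $d^-g(x;-1)=d^-f(x;-1)$. In either of the two cases this gives $\partial g(x)=\partial f(x)$, so iii) fails. The cases $d^-f(x;-1)=+\infty$ and $d^-f(x;1)=-\infty$ are symmetric.

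*i) implies ii).* Put $h=g-f$ and $K=K(h)$, allowing $+\infty$ as a constant value. If $K=\emptyset$ then $h$ is constant, and it is finite because $g$ is proper.

Suppose that $K\ne\emptyset$. By i), the closed sets $A_m$ cover $I$. Baire's theorem therefore supplies $m$ and an interval $W$ as in the proof of Theorem 3.1. Step 1 of that proof applies unchanged. The function $u$ is proper on $W$, since otherwise $h\equiv+\infty$ on $W$ and $K\cap W=\emptyset$.

We check that $h$, and hence $u$, is lower semicontinuous on $W$. Only points $x\in K\cap W$ need attention. The restriction of $h$ to $K\cap W$ equals $g-\varphi$, and so is lower semicontinuous.

Given $y\in W\setminus K$, let $J$ be the component of $I\setminus K$ containing $y$. Let $z\in K\cap W$ be the endpoint of $J$ between $x$ and $y$, possibly $x$ itself. Since $d^-f(z;\pm1)<\infty$, there are $y_j\in J$ with $y_j\to z$ and $\limsup f(y_j)\le f(z)$. Thus

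$$g(z)\le\liminf_j g(y_j)\le f(z)+h(y),$$

that is, $h(z)\le h(y)$. Since $z\to x$ as $y\to x$, lower semicontinuity follows.

In Step 2, continuity was used only in case (b). By symmetry take $v=1$. Then $h$ has a constant value $\gamma\ge h(x)$ on some interval $(x,x+\delta)$. If $\gamma>h(x)$, the lower semicontinuity of $f$ gives $d^-g(x;1)=+\infty$. As $\xi\in\partial g(x)$ by (1), we obtain

$$[\xi,\infty)\subset\partial g(x)\subset\partial f(x).$$

This contradicts $d^-f(x;1)<\infty$. Hence $\gamma=h(x)$ and (2) holds. Step 3 now applies unchanged and gives a contradiction. ∎

The next lemma produces infinite slope on a prescribed set while keeping control elsewhere.

**Lemma 5.1** *Let $W\subset\mathbb R^n$ be open, $K$ a relatively closed nowhere dense subset of $W$, and $h:W\to\mathbb R$ continuous. Let $G\subset W$ be a $G_\delta$ set and $E\subset K\cap G$ a $\sigma$-compact set. Then there is a continuous $q:W\to(-\infty,0]$ such that*

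*i) $q=0$ on $K$;*

*ii) $E\subset S(q)\cap S(q+h)$;*

*iii) $q$ is pointwise Lipschitz at every point of $W\setminus G$.*

**Proof.** Write $G=\bigcap_jO_j$ with $O_j\subset W$ open and decreasing. Write $E=\bigcup_jE_j$ with $E_j$ compact and increasing. For each $j$ make the following choices.

- Choose $d_j\in(0,2^{-j})$ with $E_j+2d_jB\subset O_j$.
- Choose $r_j\in(0,d_j/j)$ such that $|h(y)-h(x)|\le d_j/2$ whenever $x\in E_j$ and $|y-x|\le r_j$.
- Choose a finite set $N_j\subset(E_j+r_jB)\setminus K$ such that $E_j\subset N_j+r_jB$. This is possible because $K$ is nowhere dense.
- Choose a Lipschitz function $q_j$ with $-d_j\le q_j\le0$, equal to $-d_j$ on $N_j$, and with compact support in $(E_j+d_jB)\setminus K$.

Put $q=\inf_jq_j$. This is the uniform limit of $\min(q_1,\dots,q_j)$, so it is continuous. It satisfies i).

Let $x\in E$. For large $j$ there is $a\in N_j$ with $|a-x|\le r_j$. Then

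$$q(a)-q(x)\le-d_j\le-j|a-x|,\qquad (q+h)(a)-(q+h)(x)\le-\frac{d_j}{2}\le-\frac j2|a-x|.$$

This proves ii).

Near a point of $W\setminus K$ all but finitely many $q_j$ vanish, so $q$ is Lipschitz there. Now let $x\in K\setminus G$, and take $j_0$ with $x\notin O_{j_0}$. For $j\ge j_0$ the support of $q_j$ is at distance at least $d_j$ from $x$. Hence $q_j(y)\ge-|y-x|$ for all $y$. The finitely many other $q_j$ vanish near $x$. Thus $|q(y)-q(x)|\le|y-x|$ near $x$, which proves iii). ∎

Let $c_0$ be the ternary Cantor function, extended by $0$ to the left and by $1$ to the right. For $a\in\mathbb R^n$ and $\tau>0$ put

$$b_{a,\tau}(x):=c_0\big(2-2|x-a|/\tau\big).$$

This function is continuous, takes values in $[0,1]$, equals $1$ at $a$, and vanishes outside $a+\tau B$. We call

$$K(b_{a,\tau})=\{x:\ 2-2|x-a|/\tau\in C\}$$

a *shell*. It is a compact nowhere dense subset of $a+\tau B$.

**Proof of Theorem 4.3.** Let $F=\bigcup_jF_j$ with $F_j$ closed. Suppose that $S(f)\subset F$, that $g$ is continuous with $\partial g\subset\partial f$, and that $h=g-f$ is not constant. By Theorem 3.1, $F\cap K(h)$ is residual in the nonempty set $K(h)$. Hence there are $j$ and an open ball $W\subset U$ with $\emptyset\ne K(h)\cap W\subset F_j$. The set $K(h)\cap W=K(h|_W)$ is a wall. So if $F$ contains no wall, $f$ is strongly determined.

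Conversely, let $K=K(h)\subset F$, where $h$ is nonconstant and continuous on an open ball $W$. If $K$ has interior points, replace $h$ by some $b_{a,\tau}$ with $a+\tau B\subset K$. We may thus assume that $K$ is nowhere dense.

Apply Lemma 5.1 with $E=G=K$. Then $S(q)\subset K\subset F$. The subdifferentials of $q$ and $q+h$ agree outside $K$, and both are empty on $K$. So $q$ is not determined, and $F$ is not removable. ∎

**Proof of Corollary 4.1.** Suppose that $F$ contains a wall. By Baire's theorem, as above, a single $F_j$ contains a wall $K=K(h)$, with $h$ defined on an open ball $W$.

The set $W\setminus K$ has countably many components, so $h$ takes countably many values on it. Thus for uncountably many $t\in(\inf h,\sup h)$ the level set $h^{-1}(t)$ lies in $K$. Each of these sets separates $W$, and so has topological dimension at least $n-1$ [10, Chapter IV].

Each also has positive $(n-1)$-dimensional measure. Indeed, take a small ball in $\{h<t\}$ which has a translate in $\{h>t\}$. The level set meets all the parallel segments joining corresponding points of the two balls, so its projection along them has interior. Since the level sets are disjoint Borel sets, the measure of $F_j$ is not $\sigma$-finite. This contradicts the hypothesis on $F_j$, and Theorem 4.3 applies.

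For the last assertion, take increasing compact nowhere dense sets $T_j\subset\mathbb R$ whose union has null complement. The products $F_j=T_j^n$ have topological dimension zero, and their union has null complement. ∎

**Proof of Theorem 4.4.** Write $G=\bigcap_{m\ge1}O_m$ with $O_m$ open, dense and decreasing.

We first record a porosity property of shells. If $t\in C$ and $0<\sigma\le1$, then $C$ has a gap of length greater than $\sigma/9$ whose midpoint is within $\sigma$ of $t$. Moving along radii, we obtain the following.

(P) If $\Lambda$ is a finite union of pairwise disjoint shells and $r>0$ is small enough, then for every $x\in\Lambda$ there is $y$ with $|y-x|\le200r$ and $\rho(\Lambda,y)\ge10r$.

*Step 1: construction of $h$.* Start with $h_0=b_{0,1}$, $\Lambda_0=K(h_0)$ and $r_0=1$. Suppose that $h_{m-1}$ is continuous with compact support, and is locally constant outside a finite union $\Lambda_{m-1}$ of pairwise disjoint shells.

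Choose $0<r_m\le\min(r_{m-1}/2,\ 4^{-m}/m)$ such that (P) holds for $\Lambda_{m-1}$ with $r=r_m$, and

$$|h_{m-1}(x)-h_{m-1}(y)|\le\tfrac14\,4^{-m}\quad\text{whenever }|x-y|\le5r_m.$$

The set $O_m\setminus\Lambda_{m-1}$ is open and dense. So it contains a finite set $N_m$ whose Hausdorff distance from $\Lambda_{m-1}$ is less than $r_m$. Choose $\tau_m\in(0,r_m)$ so that the balls $a+\tau_mB$, $a\in N_m$, are pairwise disjoint and lie in $O_m\setminus\Lambda_{m-1}$. Let $D_m$ be their union, and put

$$h_m:=h_{m-1}-4^{-m}\sum_{a\in N_m}b_{a,\tau_m},\qquad \Lambda_m:=\Lambda_{m-1}\cup\bigcup_{a\in N_m}K(b_{a,\tau_m}).$$

The functions $h_m$ converge uniformly to a continuous $h$. Let $K$ be the closure of $\bigcup_m\Lambda_m$. Every $h_m$, and hence $h$, is constant on each ball that misses $K$. Since $\Lambda_m\subset\Lambda_{m-1}+2r_mB$, we have

$$K\subset\Lambda_{m-1}+4r_mB\qquad(m\ge1).\tag{3}$$

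*Step 2: $K$ is porous.* Let $x\in K$. By (3) and (P), for every $m$ there is $y_m$ with

$$|y_m-x|\le204r_m,\qquad\rho(K,y_m)\ge6r_m.\tag{4}$$

In particular $K$ is nowhere dense. Put $\psi:=-\rho(K,\cdot)$. Since $\psi$ is maximal at $x$, its only possible Fréchet subgradient there is $0$, and (4) excludes this. Hence $\partial\psi(x)=\emptyset$ for all $x\in K$.

*Step 3: the slope of $h$.* Let $x\in K\setminus D_m$. By (3) there is $a\in N_m$ with $|a-x|\le5r_m$. We have

$$h_m(a)-h_m(x)\le-\tfrac34\,4^{-m},\qquad -\tfrac13\,4^{-m}\le h-h_m\le0.$$

Therefore

$$h(a)-h(x)\le-\tfrac5{12}\,4^{-m}\le-\tfrac m{12}\,|a-x|.$$

Define

$$E:=K\cap\bigcup_{j\ge1}\bigcap_{m\ge j}D_m .$$

This is a $\sigma$-compact subset of $K\cap G$, and the last estimate shows that $K\setminus E\subset S(h)$. The set $\Lambda_0$ misses every $D_m$. So $S(h)\neq\emptyset$, and $h$ is not constant.

*Step 4: the two functions.* Take $q$ from Lemma 5.1 with $W=\mathbb R^n$, and set

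$$f:=q+\psi,\qquad g:=f+h.$$

Then i) and iii) hold. To prove ii) we distinguish three cases.

- If $x\notin K$, then $h$ is constant near $x$, so $\partial g(x)=\partial f(x)$.
- If $x\in E$, then $x\in S(q)\cap S(q+h)$. Since $\psi$ is Lipschitz, $x\in S(f)\cap S(g)$, and both subdifferentials are empty.
- If $x\in K\setminus E$, then $f\le\psi$ and $g\le h$, with equality at $x$. Hence $\partial f(x)\subset\partial\psi(x)=\emptyset$ and $\partial g(x)\subset\partial h(x)=\emptyset$. ∎

## 6 Appendix: Hölder Subdifferentials

Let $0<s\le1$. Following [6, Definition 6.1], we write $\xi\in\partial^{H(s)}f(x)$ if there is a constant $M$ such that

$$f(y)\ge f(x)+\xi(y-x)-M|y-x|^{1+s}$$

for all $y$ near $x$. The case $s=1$ is the proximal subdifferential.

The staircase in the proof of Theorem 4.1 also leaves every $\partial^{H(s)}f$ unchanged. So countability of $S(f)$ remains necessary for determination by these subdifferentials on an interval. It is far from sufficient.

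**Theorem 6.1** *There are everywhere differentiable Lipschitz functions $f,g:(0,1)\to\mathbb R$ such that $g-f$ is not constant and*

$$\partial^{H(s)}f(x)=\partial^{H(s)}g(x)\qquad\text{for all }x\in(0,1)\text{ and all }s\in(0,1].$$

By [6, Theorem 6.1], these functions also have the same $G$-subdifferential and Clarke subdifferential, so the main example of [5] is recovered. Neither function can be $C^1$, by [11, Theorem 10].

### 6.1 Two lemmas

For $u\in C[0,1]$ and $m\in\mathbb N$, let $P_m(u)$ be the set of $x\in[0,1]$ for which there is $\xi\in[-m,m]$ with

$$u(y)\ge u(x)+\xi(y-x)-m|y-x|^{1+1/m}\qquad\text{for all }y\in[0,1].$$

These sets are compact and increase with $m$. If $\partial^{H(s)}u(x)\ne\emptyset$ for some $s$, then $x\in P_m(u)$ for all large $m$. A compactness argument gives the following stability property.

(Q) If $P_m(u)$ lies in a relatively open set $O\subset[0,1]$, then $P_m(v)\subset O$ for all $v$ sufficiently close to $u$ in the uniform norm.

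**Lemma 6.1** *For each $m$, the functions $u$ with $|P_m(u)|=0$ are dense in $C^1[0,1]$.*

**Proof.** By (Q), the set $\{u:|P_m(u)|<\varepsilon\}$ is open for each $\varepsilon>0$. By Baire's theorem it suffices to show that this set is dense.

Let $u\in C^2[0,1]$ and $\delta>0$, and put $u_\lambda(x)=u(x)+\delta\lambda^{-1}\sin\lambda x$. Suppose that $x\in P_m(u_\lambda)$ and $2\pi/\lambda<x<1-2\pi/\lambda$. The corresponding $\xi$ must be $u'(x)+\delta\cos\lambda x$. Testing with $y=x\pm2\pi/\lambda$ gives

$$\delta|\cos\lambda x|\le O(\lambda^{-1})+m(2\pi/\lambda)^{1/m},$$

uniformly in $x$. Hence $|P_m(u_\lambda)|\to0$ as $\lambda\to\infty$. Since $\limsup_{\lambda\to\infty}\|u_\lambda-u\|_{C^1}\le\delta$, density follows. ∎

The next lemma is in the spirit of Zahorski's construction of bounded derivatives [17].

**Lemma 6.2** *Let $Z\subset[0,1]$ be compact and null, let $w:[0,1]\to[0,1]$ be continuous, and let $\delta>0$. There is a continuous $\theta$ with $0\le\theta\le w$ and $\int_0^1\theta\le\delta$, such that $\theta=w$ on a relative neighbourhood of $Z$ and*

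$$\frac1{|J|}\int_J\theta\le\theta(x)+\delta\tag{5}$$

*for every nondegenerate interval $J\subset[0,1]$ and every $x\in J$.*

**Proof.** We may assume that $Z\ne\emptyset$. Choose $\ell\in(0,1)$ so that $w$ oscillates by at most $\delta$ on intervals of length $\ell$. Choose an integer $N\ge3/\delta$.

Since $Z$ is compact and null, there are positive $r_1,\dots,r_{N+1}$ such that the sets $V_i:=\{x\in[0,1]:\rho(Z,x)<r_i\}$ satisfy

$$|V_1|\le\delta\ell,\qquad r_{i+1}\le r_i/2,\qquad|V_{i+1}|\le r_i/(2N)\qquad(1\le i\le N).$$

Take continuous $\chi_i:[0,1]\to[0,1]$ equal to $1$ on $V_{i+1}$ and to $0$ outside $V_i$. Put $\chi=N^{-1}\sum_{i=1}^N\chi_i$.

We claim that $\chi$ satisfies (5). Let $x$ belong to exactly $j$ of the sets $V_i$. Then $\chi(x)\ge(j-1)/N$, so the claim is trivial if $j\ge N$.

Let $j<N$. Outside $V_{j+2}$ we have $\chi\le(j+1)/N$. If $J$ contains $x$ and meets $V_{j+2}$, then, since $x\notin V_{j+1}$,

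$$|J|\ge r_{j+1}/2\ge N|V_{j+2}|.$$

Whether or not $J$ meets $V_{j+2}$, the mean of $\chi$ over $J$ is therefore at most $(j+2)/N\le\chi(x)+\delta$. This proves the claim.

Now put $\theta=\min(w,\chi)$. Then $\theta=w$ on $V_{N+1}$, and $\int_0^1\theta\le\delta\ell$. If $|J|\le\ell$, both $w$ and $\chi$ satisfy (5), and hence so does their minimum. If $|J|>\ell$, the mean of $\theta$ over $J$ is at most $\delta$. ∎

### 6.2 The construction

**Proof of Theorem 6.1.** We construct $f_m,g_m\in C^1[0,1]$ such that $w_m:=g_m'-f_m'$ takes values in $[0,1]$. Start with $f_0=0$ and $g_0(x)=x$.

At step $m\ge1$ choose

$$0<\delta_m\le4^{-m}\quad\text{with}\quad\delta_m\le2^{-m}\varepsilon_i\ \text{ for }1\le i<m,$$

where the numbers $\varepsilon_i$ were fixed at the earlier steps, as described below.

Let $u=f_{m-1}$ if $m$ is odd, and $u=g_{m-1}$ if $m$ is even. By Lemma 6.1 there is $k_m$ with $\|k_m\|_{C^1}\le\delta_m$ such that $Z_m:=P_m(u+k_m)$ is null. Apply Lemma 6.2 to $Z_m$, $w_{m-1}$ and $\delta_m$ to obtain $\theta_m$, and put $\Theta_m(x)=\int_0^x\theta_m$. Define

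$$
(f_m,g_m):=
\begin{cases}
(f_{m-1}+k_m,\ \ g_{m-1}+k_m-\Theta_m), & m\text{ odd},\\
(f_{m-1}+k_m+\Theta_m,\ \ g_{m-1}+k_m), & m\text{ even}.
\end{cases}
$$

Then $w_m=w_{m-1}-\theta_m$ takes values in $[0,1]$ and vanishes on a relatively open set $O_m\supset Z_m$. Using (Q), fix $\varepsilon_m>0$ such that $P_m(v)\subset O_m$ whenever $\|v-(u+k_m)\|_\infty\le\varepsilon_m$.

Step $j$ changes each function by at most $2\delta_j$ in the uniform norm, and $\sum_{j>m}2\delta_j\le\varepsilon_m$. Thus $f_m\to f$ and $g_m\to g$ uniformly, and

$$P_m(f)\subset O_m\quad(m\text{ odd}),\qquad P_m(g)\subset O_m\quad(m\text{ even}).\tag{6}$$

Explicitly,

$$f=\sum_mk_m+\sum_{m\text{ even}}\Theta_m,\qquad g=g_0+\sum_mk_m-\sum_{m\text{ odd}}\Theta_m .$$

The series $\sum k_m$ converges in $C^1$, and $\sum_m\theta_m\le1$ everywhere. So $f$ and $g$ are Lipschitz.

Fix $x$. By (5), every difference quotient of $\Theta_m$ at $x$ lies in $[0,\theta_m(x)+\delta_m]$, and these bounds are summable. By dominated convergence, the series may be differentiated term by term at $x$. Hence $f$ and $g$ are everywhere differentiable, and $(g-f)'=\lim_mw_m$.

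The sequence $w_m$ is nonnegative and decreasing, so $(g-f)'$ vanishes on every $O_m$. On the other hand,

$$(g-f)(1)-(g-f)(0)=1-\sum_m\int_0^1\theta_m\ge\tfrac23 .$$

Thus $g-f$ is not constant on $(0,1)$.

Finally, suppose that one of $\partial^{H(s)}f(x)$ and $\partial^{H(s)}g(x)$ is nonempty. By (6), $x\in O_m$ for some $m$. Then $g-f$ is constant near $x$, and the two subdifferentials coincide. At all other points both are empty. ∎
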